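# Anderson Acceleration of Depth Three Matches Full Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

*Anderson acceleration* of depth $m$, written AA($m$), speeds up a fixed-point iteration such as gradient descent by combining the last $m+1$ iterates. For quadratic functions with condition number $\kappa$, Li and Li (2020) use Chebyshev mixing parameters to bound the relative gradient norm after $T$ steps by $2\rho^{T/2}$, where $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Their theorem restricts $m$ by a condition on the trajectory.

We give an explicit adaptive choice of mixing parameters under which unmodified AA($m$), for every $m\ge3$, matches the full-memory method (MINRES) at every step. This holds on every instance, up to any given horizon and tolerance, and it yields the bound $2\rho^T$. No choice of parameters achieves this matching when $m\le2$. With parameters fixed in advance, every depth $m\ge1$ can match $\lceil mT/(m+1)\rceil$ MINRES steps in $T$ iterations, and this count is exactly optimal among bounded schedules. The latter rate also holds locally for general strongly convex functions. All results are in exact arithmetic.

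## 1 Introduction

Many learning tasks reduce to a problem $\min_x f(x)$, and the basic method for it is gradient descent. This is the fixed-point iteration of
$$G(x)=x+F(x),\qquad F(x)=-\tfrac1L\nabla f(x),$$
where $L$ bounds the curvature of $f$. It is slow on ill-conditioned problems. Anderson (1965) proposed to improve such iterations by storing a few iterates and continuing from the affine combination whose combined residual is smallest.

> **Algorithm 1: Anderson Acceleration($m$)**
>
> **Input:** $x_0$, $T$, and mixing parameters $\beta_t$ (or a rule for computing them).
>
> For $t=0,1,\dots,T$:
> 1. Set $m_t=\min\{m,t\}$ and $F_t=F(x_t)$.
> 2. Choose $\alpha^t$ minimizing $\|\sum_{i=0}^{m_t}\alpha_i^tF_{t-i}\|$ subject to $\sum_i\alpha^t_i=1$.
> 3. Set $\bar x_t=\sum_i\alpha_i^tx_{t-i}$ and $y_t=\sum_i\alpha_i^tF_{t-i}$.
> 4. Set $x_{t+1}=\bar x_t+\beta_ty_t$.

For $\beta_0\neq0$, this is Algorithm 1 of Li and Li (2020) with step size $\beta_0/L$ and mixing parameters $\beta_t/\beta_0$. We call $y_t$ the *mixed residual*.

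On a strongly convex quadratic, with $m=\infty$ and nonzero $\beta_t$, the mixed residuals are those of GMRES, which here coincides with MINRES (Walker and Ni, 2011; Potra and Engler, 2013). In practice $m$ is small, and this equivalence is lost. For finite $m$, Toth and Kelley (2015) proved the rate $O(\kappa\ln\frac1\epsilon)$. The main theorem of Li and Li (2020) states the rate $O(\sqrt\kappa\ln\frac1\epsilon)$ for Chebyshev mixing parameters, through the bound
$$\|\nabla f(x_{T+1})\|\le2\rho^{T/2}\|\nabla f(x_1)\|.\tag{1}$$
It requires $m\le k^*$, where $k^*$ is defined by coordinatewise inequalities for the projections that occur during the run. The only a priori information given is $k^*\ge0$.

This paper asks how close a fixed window can come to full memory when only the mixing parameters may be chosen.

### 1.1 Our Contributions

1. For every $m\ge3$, an adaptive rule makes AA($m$) match MINRES step for step, within any tolerance (Theorem 1). It uses one gradient per iteration and no assumption on the trajectory. The exponent $T/2$ in (1) becomes $T$, and the guarantee is optimal on each instance up to the tolerance.
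2. For every $m\ge1$, a schedule fixed in advance matches $\lceil mt/(m+1)\rceil$ MINRES steps at time $t$ (Theorem 2). Thus prescribed parameters need no restriction on $m$ either, and they improve the exponent in (1) for every $m\ge2$.
3. Both results are sharp (Theorem 3). Depth three is necessary for the first. In the second, bounded prescribed schedules cannot gain even one more MINRES step.
4. The rate of Theorem 2 holds locally for nonquadratic functions, with no assumption on the conditioning of the least-squares problems (Theorem 4).

### 1.2 Related Work

De Sterck, He and Krzysik (2021) wrote AA($m$) as a Krylov method and observed that it cannot outperform unrestarted GMRES. For constant mixing, Garner, Lerman and Zhang (2023) proved that it improves on the fixed-point convergence factor for symmetric problems. Lerman and Zhang (2026) characterized when such an improvement occurs for affine contractions. We use the same description of $y_t$ as a projection. These bounds do not give a $\sqrt\kappa$ rate at fixed depth.

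Finite-memory equivalence with the full method is known for variants that change the stored vectors. Examples are Min-AM and short-term recurrence Anderson mixing (Wei et al., 2022, 2023), Anderson acceleration with truncated Gram–Schmidt (Tang et al., 2024), and CROP (see Wan and Międlar, 2024). Like those works, we rely on the short recurrences available for symmetric matrices. Here, however, the window and the least-squares problem of Algorithm 1 are unchanged.

Choosing $\beta_t$ by residual minimization was suggested by Potra and Engler (2013) and developed by Chen and Vuik (2022) and Lepage-Saucier (2024). Our adaptive rule takes a slightly shortened version of that step at even times. The new ingredient is the short step paired with it at odd times.

## 2 The Quadratic Case

Consider
$$\min_{x\in\mathbb R^d}f(x)=\tfrac12x^TAx-q^Tx,\qquad \mu I\preceq A\preceq LI,\tag{2}$$
with $\mu>0$ and $\kappa=L/\mu>1$. Put $H=A/L$. For $y\ne0$ define
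$$s(y)=\langle y,Hy\rangle,\qquad h(y)=\|Hy\|^2/s(y)\in[1/\kappa,1].$$
The step $\beta=1/h(y)$ minimizes $\|(I-\beta H)y\|$.

Write $\pi(S)$ for the point of least norm in an affine space $S$. The *MINRES residuals* are
$$r_k=\pi(\mathcal K_k),\qquad \mathcal K_k=F_0+V_k,\qquad V_k=\operatorname{span}\{HF_0,\dots,H^kF_0\}.$$

Fix a horizon $T\ge1$ and a tolerance $\eta\in(0,1]$. Both of our constructions use the numbers
$$K=\frac{2m\kappa}{\eta},\qquad 0<\delta\le K^{-c},\qquad \xi_j=\delta^{\,3^{T-j}}\quad(0\le j\le T),\tag{3}$$
where $c$ is a sufficiently large absolute constant. Thus $\xi_j=\xi_{j+1}^3$ and $\xi_j\le\delta$.

The adaptive rule starts with $\beta_0=1$ and $\beta_1=\xi_0$. For $t=2j\ge2$, it sets
$$\beta_t=\frac{1-\xi_j}{h(y_t)},\qquad
\frac1{\beta_{t+1}}=h(y_{t+1})+\frac{\beta_t\,s(y_t)\,s(y_{t+1})}{\xi_j\,\|y_t-y_{t+1}\|^4}.\tag{4}$$
If some $y_t$ vanishes, then $\bar x_t$ is the minimizer and the algorithm stays there.

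**Theorem 1.** *Let $m\ge3$. For every problem (2) and every $x_0$, Algorithm 1 with rule (4) is well defined and satisfies, for all $0\le t\le T$,*
$$\|r_t\|\le\|y_t\|\le\|r_t\|+\eta\|F_0\|,\qquad \|F_{t+1}\|\le\|y_t\|.$$
*In particular, the choice $\eta=\rho^{3T}/2$ gives*
$$\|\nabla f(x_{t+1})\|\le2\rho^t\|\nabla f(x_0)\|\qquad(0\le t\le T).$$

**Remark.**

1. The inequality $\|r_t\|\le\|y_t\|$ holds for all depths and parameters. Hence extra memory can improve the mixed residual by at most $\eta\|F_0\|$. The horizon $T=\lceil\frac12\sqrt\kappa\ln\frac2\epsilon\rceil$ suffices for relative accuracy $\epsilon$.
2. One gradient evaluation per iteration is enough, because $Hy_t=y_t-F(\bar x_t+y_t)$ and $F_{t+1}=y_t-\beta_tHy_t$.
3. The numbers in (3) are doubly exponentially small in $T$. The theorem describes what AA($m$) can do in exact arithmetic, and we make no claim of floating-point stability. Some parameters must tend to zero with $\eta$ (Theorem 3(b)), although (3) may be far smaller than necessary.

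We prepare the proof with two lemmas. The first collects the classical conjugate residual relations (Stiefel, 1955). Write $p_k=r_k-r_{k+1}$, $s_k=s(r_k)$ and $h_k=h(r_k)$.

**Lemma 1.** *For $j<k$, we have $\langle r_k,Hr_j\rangle=\langle r_k,p_j\rangle=\langle p_k,p_j\rangle=0$. If $r_k\ne0$, then $p_k\neq0$ and*
$$Hr_k=a_kp_k-b_kp_{k-1},\qquad a_k=\frac{s_k}{\|p_k\|^2},\quad b_k=\frac{s_k}{\|p_{k-1}\|^2},\tag{5}$$
*where $b_0=0$. Moreover, $a_k+b_k=h_k\le1$ and $a_k\ge1/\kappa$. Consequently, for every $\beta$,*
$$(I-\beta H)r_k=\beta b_k\,r_{k-1}+(1-\beta h_k)\,r_k+\beta a_k\,r_{k+1},\tag{6}$$
*and the three coefficients sum to one.*

*Proof.* The orthogonality relations follow from $r_k\perp V_k$, $Hr_j\in V_{j+1}$ and $p_j\in V_{j+1}\cap V_j^\perp$.

If $r_k\ne0$, then $\langle p_j,Hr_j\rangle=s_j>0$ for $j\le k$. So $p_0,\dots,p_k$ form an orthogonal basis of $V_{k+1}$. The inner product $\langle Hr_k,p_j\rangle$ equals $s_k$ for $j=k$, equals $-s_k$ for $j=k-1$, and vanishes for smaller $j$. This gives (5).

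Taking squared norms in (5) gives $\|Hr_k\|^2=(a_k+b_k)s_k$, and (6) follows. Finally, $\|r_k\|^2=\|r_{k+1}\|^2+\|p_k\|^2$ implies $a_k\ge s_k/\|r_k\|^2\ge1/\kappa$. ∎

Let $S_t=\operatorname{aff}\{F_{t-m_t},\dots,F_t\}$. Since $F$ is affine, Algorithm 1 reads
$$y_t=\pi(S_t),\qquad F_{t+1}=(I-\beta_tH)y_t.\tag{7}$$

**Lemma 2.** *For any mixing parameters, $S_t\subseteq\mathcal K_t$ and*
$$\|y_t\|^2=\|r_t\|^2+\|y_t-r_t\|^2,\qquad \|y_t-r_t\|=\operatorname{dist}(r_t,S_t).$$
*If $y_t\ne0$ and $0<\beta_t\le1/h(y_t)$, then $\|y_{t+1}\|\le\|F_{t+1}\|<\|y_t\|$.*

*Proof.* The inclusion follows from (7) by induction. Every $z\in\mathcal K_t$ satisfies $\|z\|^2=\|r_t\|^2+\|z-r_t\|^2$. So minimizing the norm over $S_t$ is the same as minimizing the distance to $r_t$. The last claim follows from $F_{t+1}\in S_{t+1}$ and
$$\|F_{t+1}\|^2=\|y_t\|^2-\beta_ts(y_t)\big(2-\beta_th(y_t)\big).\qquad∎$$

We also use the classical Chebyshev estimate $\|r_k\|\le\frac{2\rho^k}{1+\rho^{2k}}\|F_0\|$ (see Saad, 2003, Section 6.11). Since $2\rho^k-\frac{2\rho^k}{1+\rho^{2k}}\ge\rho^{3k}$, it implies, for $F_0\neq0$,
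$$\|r_k\|+\tfrac12\rho^{3T}\|F_0\|<2\rho^k\|F_0\|\qquad(0\le k\le T).\tag{8}$$

**Conventions for the proofs of Theorems 1 and 2.** Scale so that $\|F_0\|=1$, and let $n\ge1$ be the first index with $\|r_n\|<\eta/2$. For $k<n$ we have $s_k\ge\eta^2/(4\kappa)$, so Lemma 1 gives
$$K^{-2}\le s_k\le\|p_k\|^2\le1,\qquad K^{-1}\le a_k\le h_k\le1,\qquad K^{-2}\le b_k\le1\ \ (k\ge1).\tag{9}$$
The symbol $O(z)$ denotes a scalar or vector of norm at most $K^{c'}z$, where $c'$ is an absolute constant independent of $c$. The induction hypotheses below contain no hidden constants, so $c'$ does not grow with the number of steps. For $c$ large enough, a quantity $O(\xi_j)=O(\xi_{j+1}^3)$ has norm at most $\xi_{j+1}^2$.

We repeatedly use the following fact. If points $z_i$ lie within $\sigma$ of an affine space, then an affine combination $\sum_iw_iz_i$ lies within $\sigma\sum_i|w_i|$ of that space.

*Proof of Theorem 1.* Inductively, every parameter lies in $(0,1/h(y_t)]$. Lemma 2 then shows that the norms decrease strictly until termination. In particular $y_{t+1}\ne y_t$, so (4) is well defined.

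Let $N=\min\{n,T\}$. It suffices to prove that $\|y_t-r_t\|\le\eta/2$ for $t\le N$. Indeed, for $n<t\le T$ monotonicity then gives $\|y_t\|\le\|y_n\|\le\eta$, and the gradient bound follows from (8).

We have $y_0=r_0$, and $y_1=r_1$ because $S_1=\mathcal K_1$. For even $t=2j$ with $2\le t\le N$, we claim that
$$\operatorname{dist}\big(r_t,\operatorname{aff}\{F_{t-2},F_{t-1},F_t\}\big)\le\xi_j^2,\qquad \|F_t-r_{t-1}\|\le\xi_j^2.\tag{10}$$

For $t=2$, we have $F_2=(I-\xi_0H)r_1$ and $r_0,r_1\in\operatorname{aff}\{F_0,F_1\}$. By (6), the distance in (10) is zero. Also $\|F_2-r_1\|\le\xi_0\le\xi_1^2$.

Assume (10) at time $t$, and write $\xi=\xi_j$. Lemma 2 gives $\|y_t-r_t\|\le\xi^2$.

*The long step.* Suppose $t+1\le N$, and put $\beta=(1-\xi)/h_t\in[\frac12,\kappa]$. By (9), the numbers $s(y_t)$ and $h(y_t)$ equal $s_t$ and $h_t$ up to relative errors $O(\xi^2)$. Hence $\beta_t=\beta(1+O(\xi^2))$ and $F_{t+1}=g+O(\xi^2)$, where by (6)
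$$g=(I-\beta H)r_t=\beta b_t\,r_{t-1}+\xi\,r_t+\beta a_t\,r_{t+1}.\tag{11}$$
Thus $r_{t+1}$ is an affine combination of $g$, $r_t$ and $r_{t-1}$ with coefficients $O(1)$.

Since $m\ge3$, the space $S_{t+1}$ contains $F_{t-2},\dots,F_{t+1}$. By (10), all three of $g,r_t,r_{t-1}$ therefore lie within $O(\xi^2)$ of $S_{t+1}$. Lemma 2 yields
$$y_{t+1}=r_{t+1}+O(\xi^2).\tag{12}$$

*The short step.* Suppose $t+2\le N$, and define $\beta'$ by
$$\frac1{\beta'}=h_{t+1}+\frac{\beta a_tb_{t+1}}{\xi}.$$
By (9), $\beta'=O(\xi)$ and $1/\beta'=O(1/\xi)$. Note that $a_tb_{t+1}=s_ts_{t+1}/\|p_t\|^4$. By (9) and (12), each of the two positive summands defining $1/\beta_{t+1}$ in (4) equals its counterpart here up to relative error $O(\xi^2)$. Hence
$$F_{t+2}=g'+O(\xi^2),\qquad g'=(I-\beta'H)r_{t+1}=r_{t+1}+O(\xi).\tag{13}$$

The value $\beta'$ is chosen so that $r_t$ and $r_{t+1}$ occur in $g'$ in the same proportion as in $g$. Indeed, (6) gives
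$$\frac{g'}{\beta'}=\frac{b_{t+1}}{\xi}\big(\xi\,r_t+\beta a_t\,r_{t+1}\big)+a_{t+1}r_{t+2}.$$
We can therefore use (11) to eliminate both vectors at once:
$$r_{t+2}=\frac1{a_{t+1}}\Big[\frac{g'}{\beta'}-\frac{b_{t+1}}{\xi}\big(g-\beta b_t\,r_{t-1}\big)\Big].\tag{14}$$
The coefficients of $g',g,r_{t-1}$ are $O(1/\xi)$. They sum to one because $1-\beta b_t=\xi+\beta a_t$.

Replace these three vectors by $F_{t+2},F_{t+1},F_t$. Each changes by $O(\xi^2)$, so
$$\operatorname{dist}\big(r_{t+2},\operatorname{aff}\{F_t,F_{t+1},F_{t+2}\}\big)=O(\xi).$$
Also $F_{t+2}-r_{t+1}=O(\xi)$ by (13). Both errors are at most $\xi_{j+1}^2$, which proves (10) at time $t+2$.

By (10), (12) and Lemma 2, we conclude that $\|y_t-r_t\|=O(\delta^2)\le\eta/2$ for all $t\le N$. ∎

## 3 Prescribed Mixing Parameters

The Chebyshev parameters behind (1) are fixed before the run, whereas rule (4) uses the observed residuals. We now give a schedule that is also fixed in advance. Let
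$$k(t)=t-\Big\lfloor\frac t{m+1}\Big\rfloor=\Big\lceil\frac{mt}{m+1}\Big\rceil,$$
and, with $\xi_j$ as in (3), set
$$\beta_t=\begin{cases}2\xi_{k(t)}&\text{if $t$ is a positive multiple of $m+1$},\\ \xi_{k(t)}&\text{otherwise.}\end{cases}\tag{15}$$

**Theorem 2.** *Let $m\ge1$. For every problem (2) and every $x_0$, Algorithm 1 with schedule (15) satisfies*
$$\|F_{t+1}\|\le\|y_t\|\le\|r_{k(t)}\|+\eta\|F_0\|\qquad(0\le t\le T).$$
*In particular, the choice $\eta=\rho^{3T}/2$ gives $\|\nabla f(x_{t+1})\|\le2\rho^{\lceil mt/(m+1)\rceil}\|\nabla f(x_0)\|$.*

**Remark.** Once in every $m+1$ iterations, the schedule uses exactly twice the preceding parameter. The two resulting residuals nearly coincide, and the factor two makes their difference point along the next MINRES direction.

Lemma 2 no longer locates $y_t$, because $S_t$ need not lie in $\mathcal K_{k(t)}$. We use the following perturbation bound instead. Its proof is in Appendix A.1.

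**Lemma 3.** *Let $z_0,\dots,z_\ell$ have norm at most one, where $\ell\geq1$. Suppose the differences $z_{i-1}-z_i$ are pairwise orthogonal and have norm at least $\gamma>0$. Let $S$ be an affine space of dimension at most $\ell$, with $\operatorname{dist}(z_i,S)\le\sigma\le\gamma/(4\sqrt\ell)$ for all $i$. Then $\dim S=\ell$ and*
$$\|\pi(S)-\pi(\operatorname{aff}\{z_0,\dots,z_\ell\})\|\le(1+6\sqrt\ell/\gamma)\,\sigma.$$

*Proof of Theorem 2.* All parameters lie in $(0,1]$, so the norms are nonincreasing by Lemma 2. Let $N=\min\{n,k(T)\}$.

Write each $k\in\{1,\dots,N\}$ as $k=im+j$ with $1\le j\le m$. The first time at which $k(t)=k$ is $t=i(m+1)+j$. We prove by induction on $k$ that, at this time,
$$\|F_\tau-r_{k(\tau-1)}\|\le\xi_k^2\quad(1\le\tau\le t),\qquad
\operatorname{dist}\big(r_k,\operatorname{aff}\{F_{t-j},\dots,F_t\}\big)\le\xi_k^2.\tag{16}$$
For $k=1$, this follows from $F_1=r_0-\xi_0Hr_0$ and $S_1=\mathcal K_1$.

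Assume (16), and put $\xi=\xi_k$ and $\ell=\min\{m,k\}=m_t$. Each of $r_{k-\ell},\dots,r_k$ lies within $\xi^2$ of $S_t$. For $t\le m$ this is immediate from (16). For $t>m$, use in addition $k(t-m-1)=k-m$ and $k(t-1)=k-1$. Lemmas 1 and 3, together with (9), give
$$\dim S_t=m_t,\qquad y_t=r_k+O(\xi^2).\tag{17}$$

Now suppose $k<N$. Since $\beta_t=\xi$,
$$F_{t+1}=g+O(\xi^2),\qquad g=(I-\xi H)r_k=r_k+O(\xi).$$

*Case $j<m$.* By (6), $r_{k+1}$ is an affine combination of $r_{k-1},r_k,g$ with coefficients $O(1/\xi)$. These three points lie within $O(\xi^2)$ of $\operatorname{aff}\{F_{t-j},\dots,F_{t+1}\}$, so $r_{k+1}$ lies within $O(\xi)$ of that space. Together with $F_{t+1}=r_k+O(\xi)$, this proves (16) for $k+1$.

*Case $j=m$.* The window at time $t+1$ consists of $r_{k-m},\dots,r_{k-1},g$, up to errors $O(\xi^2)$. By Lemma 1, the vectors $p_{k-m},\dots,p_{k-2}$ are orthogonal to both $r_{k-1}$ and $g$. Hence the least-norm point of $\operatorname{aff}\{r_{k-m},\dots,r_{k-1},g\}$ is that of the line through $r_{k-1}$ and $g$.

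This line has direction $w=r_{k-1}-g=p_{k-1}+\xi Hr_k$. From $\langle r_k,p_{k-1}\rangle=0$ and $\langle Hr_k,p_{k-1}\rangle=-s_k$, we get
$$\langle g,w\rangle=2\xi s_k-\xi^2\|Hr_k\|^2.$$
Lemma 3 with $\gamma=1/(2K)$ now gives $\dim S_{t+1}=m$ and
$$y_{t+1}=g-\frac{\langle g,w\rangle}{\|w\|^2}\,w+O(\xi^2)=F_{t+1}-2\xi b_kp_{k-1}+O(\xi^2).$$
The next parameter is $\beta_{t+1}=2\xi$, and $y_{t+1}=r_k+O(\xi)$. By (5),
$$F_{t+2}-F_{t+1}=-2\xi\,(b_kp_{k-1}+Hr_k)+O(\xi^2)=-2\xi a_kp_k+O(\xi^2).$$
So the line through $F_{t+1}$ and $F_{t+2}$ contains the point
$$F_{t+1}+\frac{F_{t+2}-F_{t+1}}{2\xi a_k}=r_k-p_k+O(\xi)=r_{k+1}+O(\xi).$$
Both $F_{t+1}$ and $F_{t+2}$ equal $r_k+O(\xi)$. This proves (16) for $k+1$, whose first time is $t+2$ and whose value of $j$ is $1$.

Thus (17) holds for every $k\le N$, with error at most $\eta/2$. Monotonicity gives $\|y_t\|\le\|r_{k(t)}\|+\eta/2$ whenever $k(t)\le N$. At any remaining time $t\le T$ we have $N=n$, so $\|y_t\|\le\eta$. The gradient bound follows from (8). ∎

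## 4 Lower Bounds

The next theorem shows that the depth in Theorem 1 and the step count in Theorem 2 cannot be improved. Its proof is in Appendix A.2.

**Theorem 3.**

*(a) Let $m\le2$, and fix any problem (2) and starting point with $r_6\ne0$. There is $\eta_0>0$ such that every choice of real mixing parameters satisfies*
$$\max_{t\le6}\big(\|y_t\|-\|r_t\|\big)\ge\eta_0\|F_0\|.$$

*(b) Let $m$ be finite, and fix an instance with $r_{m+2}\ne0$. Along any sequence of parameter choices for which $\|y_t\|\to\|r_t\|$ for all $t\le m+2$, we have $\min_{1\le t\le m+1}|\beta_t|\to0$. No choice gives $\|y_t\|=\|r_t\|$ for all $t\le m+2$.*

*(c) Fix $m,T\ge1$, $\kappa>1$ and $B>0$. There is $\eta_0>0$ with the following property. For every schedule $(\beta_0,\dots,\beta_T)\in[-B,B]^{T+1}$, some instance of (2) has*
$$r_{k(T)+1}=0\qquad\text{and}\qquad\|F_{T+1}\|\ge\eta_0\|F_0\|>0.$$

**Remark.** Part (a) applies even to parameters chosen with full knowledge of $A$. Part (b) shows that the tolerance in Theorem 1 cannot be zero. Part (c) covers the Chebyshev parameters in any order, since they lie in $[1,\kappa]$ in our normalization. It concerns the instancewise comparison with MINRES, and does not assert that $\rho^{m/(m+1)}$ is the best worst-case factor of a prescribed schedule.

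## 5 The General Case

For nonquadratic strongly convex functions, undamped AA($m$) can fail to converge globally (Mai and Johansson, 2020; Quartz, Liu and De Sterck, 2026). We prove a local result, under the following assumption.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is differentiable and $\mu$-strongly convex. Its gradient is differentiable at the minimizer $x^*$, and $\nabla^2f(x^*)\preceq LI$ with $L>\mu$.

**Theorem 4.** *Suppose Assumption 1 holds. Fix $m,T\ge1$, and use schedule (15) with $\eta=\rho^{3T}/2$. There is $R>0$ such that $\|\nabla f(x_0)\|\le R$ implies*
$$\min_{0\le t\le T}\|\nabla f(x_{t+1})\|\le2\rho^{\lceil mT/(m+1)\rceil}\|\nabla f(x_0)\|.$$

**Remark.** For $T=\lceil2\sqrt\kappa\rceil$, the factor is at most $2e^{-2}<\frac12$. Restarting from the best iterate therefore gives the local rate $O(\sqrt\kappa\ln\frac1\epsilon)$ at every depth $m\ge1$. The proof, in Appendix A.3, does not estimate $R$.

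## 6 Conclusion

On quadratic functions, a suitable choice of mixing parameters lets the ordinary sliding window match full-memory Anderson acceleration, within any tolerance, exactly when $m\ge3$. With bounded parameters fixed in advance, the best possible count is $\lceil mT/(m+1)\rceil$ MINRES steps in $T$ iterations. Neither result needs an assumption on the trajectory. We leave open whether Theorem 1 can be realized with parameters of polynomial bit length, and whether (1) holds unconditionally for the Chebyshev parameters themselves.

## A Missing Proofs

### A.1 Proof of Lemma 3

Choose $z_i'\in S$ with $\|z_i'-z_i\|\le\sigma$. Let $Z$ and $Z'$ have columns $z_{i-1}-z_i$ and $z'_{i-1}-z'_i$, respectively. Then $\|Z-Z'\|\le2\sqrt\ell\,\sigma\le\gamma/2$. The least singular values of $Z$ and $Z'$ are therefore at least $\gamma$ and $\gamma/2$. It follows that $\dim S=\ell$ and $S=z_0'+\operatorname{range}Z'$.

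Let $P$ and $P'$ be the orthogonal projectors onto the two ranges. Since $(I-P')P=(I-P')(Z-Z')Z^\dagger$, we have $\|(I-P')P\|\le\|Z-Z'\|/\gamma$. In the same way, $\|(I-P)P'\|\le2\|Z-Z'\|/\gamma$. The identity $P-P'=(I-P')P-P'(I-P)$ then gives $\|P-P'\|\le6\sqrt\ell\,\sigma/\gamma$.

The two least-norm points differ by
$$(I-P')z_0'-(I-P)z_0=(I-P')(z_0'-z_0)+(P-P')z_0,$$
which gives the bound. ∎

### A.2 Proof of Theorem 3

We use two elementary facts. First, every sequence of subspaces of $\mathbb R^d$ has a subsequence of constant dimension whose orthogonal projectors converge. Second, if $W\to W^*$ in this sense and $v\to v^*\notin W^*$, then $W+\mathbb Rv\to W^*+\mathbb Rv^*$.

**Setup for (a) and (b).** Let $M=6$ in (a) and $M=m+2$ in (b). The vectors $r_0,\dots,r_M$ are nonzero and $H$-orthogonal, hence linearly independent.

Consider a sequence of parameter choices with $\|y_t\|\to\|r_t\|$ for $t\le M$. By Lemma 2, $y_t\to r_t$. Pass to a subsequence along which
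$$\frac{(1,\beta_t)}{\sqrt{1+\beta_t^2}}\to(u_t,v_t),\qquad \operatorname{span}\{F_{t-m_t},\dots,F_t\}\to W_t.$$
Then $\dim W_t\le m+1$ and $r_t\in W_t\subseteq\operatorname{span}\{r_0,\dots,r_t\}$. For $t<M$, the vector $F_{t+1}/\sqrt{1+\beta_t^2}$ tends to
$$g_t=v_tb_t\,r_{t-1}+(u_t-v_th_t)\,r_t+v_ta_t\,r_{t+1}.$$
Hence $W_t$ contains $g_{t-m-1},\dots,g_{t-1}$ whenever $m+1\le t\le M$.

**Proof of (a).** If the claim fails, such a sequence exists. Let $t\in\{4,5\}$. The vector $Hr_t$ has a nonzero $r_{t+1}$-component, so $Hr_t\notin W_t$. Passing to the limit in (7) gives $W_{t+1}\subseteq W_t+\mathbb RHr_t$.

Write $r_{t+1}=w+\theta Hr_t$ with $w\in W_t$. Comparing coefficients gives $\theta=-1/a_t$ and $w=(h_tr_t-b_tr_{t-1})/a_t$. Since $b_t>0$, the space $W_t$ contains both $r_t$ and $r_{t-1}$. This excludes $m=0$.

Now work modulo $\operatorname{span}\{r_{t-1},r_t\}$, where $W_t$ has dimension at most $m-1$. In this quotient,
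$$g_{t-2}\equiv v_{t-2}b_{t-2}\,r_{t-3}+(u_{t-2}-v_{t-2}h_{t-2})\,r_{t-2}\not\equiv0.$$
This excludes $m=1$.

If $m=2$, then $g_{t-3}$ must be a multiple of $g_{t-2}$ in the quotient. Its $r_{t-4}$-component must vanish, so $v_{t-3}=0$. Then $g_{t-3}=\pm r_{t-3}$, which forces $v_{t-2}\ne0$. Taking $t=4$ gives $v_2\ne0$, while taking $t=5$ gives $v_2=0$. This is a contradiction.

**Proof of (b).** If the minimum does not tend to zero, we may choose the subsequence so that $v_1,\dots,v_{m+1}$ are all nonzero. Expand $g_1,\dots,g_{m+1},r_{m+2}$ in the vectors $r_i$. Their lowest nonzero components have the distinct indices $0,\dots,m,m+2$. So these are $m+2$ independent vectors in $W_{m+2}$, which is impossible.

Exact equality would therefore force $\beta_t=0$ for some $1\le t\le m+1$. In that case $y_t\in S_{t+1}\subseteq S_t$, so $y_{t+1}=y_t$. This contradicts $r_{t+1}\ne r_t$.

**Proof of (c).** Let $d=k(T)+1$. Fix a diagonal $H$ with $d$ distinct eigenvalues in $J=[\kappa^{-1/2},1]$, and a unit vector $F_0$ with no zero coordinate. Then $r_d=0$ and $c_0=\|r_{d-1}\|/2>0$.

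*Step 1: small parameters.* We claim that there is $\omega>0$ such that $\|F_{T+1}\|\ge c_0$ whenever $\max_t|\beta_t|\le\omega$.

Otherwise, take a sequence of violating schedules that tends to zero. The residuals are bounded. Along a subsequence, $y_t\to y_t^*$ and the direction space of $S_t$ tends to some $D_t\perp y_t^*$, for each $t\le T$. Put $S_t^*=y_t^*+D_t$. Since $F_{t+1}\to y_t^*$,
$$\dim S_t^*\le m,\qquad y^*_{t-m-1},\dots,y_t^*\in S_t^*\quad(t\ge m+1).\tag{18}$$
If $y_t^*\ne0$, then $\langle y_t^*,Hy_t^*\rangle>0$, so $Hy_t^*\notin D_t$. In that case (7) gives
$$S_{t+1}^*\subseteq S_t^*+\mathbb RHy_t^*.\tag{19}$$

Let $e_t$ be the least $e$ such that $y_0^*,\dots,y_t^*\in\mathcal K_e$. This sequence cannot increase at $m+1$ consecutive times. Indeed, at each increase the new point lies outside the affine hull of its predecessors. So $m+1$ consecutive increases would place $m+2$ affinely independent points in one space $S_t^*$, contrary to (18).

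We now show by induction that $e_t\le k(t)$, that $S_t^*\subseteq\mathcal K_{e_t+1}$, and that all increments of $e$ up to time $t$ are at most one. This is clear for $t=0$. If it holds at $t<T$, then $y_t^*\in\mathcal K_{d-1}$, so $y_t^*\ne0$. By (19), $S_{t+1}^*\subseteq\mathcal K_{e_t+1}$, and hence $e_{t+1}\le e_t+1$. Every block of $m+1$ increments contains a zero, so $e_{t+1}\le k(t+1)$.

It follows that $\lim\|F_{T+1}\|=\|y_T^*\|\ge\|r_{d-1}\|=2c_0$. This contradiction proves the claim.

*Step 2: bounded parameters.* Fix $\beta\in[-B,B]^{T+1}$. Let $\Phi(u)$ be the value of $\|F_{T+1}\|^2$ when (7) is run with the matrix $uH$. This is the same as running it with the matrix $H$ and the schedule $u\beta$. By Step 1, $\Phi\ge c_0^2$ on $J_0=[0,\omega/B]$.

Outside a finite set of values of $u$, we have $\Phi=P/Q$ for polynomials whose degrees are bounded in terms of $m$ and $T$ alone. To see this, suppose the current window consists of rational functions of $u$. Form a matrix $Z$ from a maximal subset of the columns $F_t-F_{t-i}$ that is independent over $\mathbb R(u)$. For all but finitely many $u$,
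$$y_t=F_t-Z(Z^TZ)^{-1}Z^TF_t,$$
with $y_t=F_t$ if $Z$ is empty. So the next residual is again rational, with a degree bound that does not depend on $\beta$.

On polynomials of bounded degree, the supremum norms on $J$ and $J_0$ are equivalent, with a constant $C$ independent of $\beta$. Suppose $\Phi\le\varepsilon^2$ on $J$. By continuity, $|P|\le\varepsilon^2|Q|$ on all of $J$, and $c_0^2|Q|\le|P|$ on all of $J_0$. Therefore
$$c_0^2\|Q\|_{J_0}\le\|P\|_{J_0}\le C\|P\|_J\le C\varepsilon^2\|Q\|_J\le C^2\varepsilon^2\|Q\|_{J_0}.$$
Since $Q\neq0$, we get $\varepsilon\ge c_0/C$. Hence some $u\in J$ gives $\|F_{T+1}\|\ge\eta_0:=c_0/(2C)$.

The matrix $uH$ has spectrum in $[1/\kappa,1]$ and the same MINRES residuals as $H$. It is the required instance. ∎

### A.3 Proof of Theorem 4

Suppose the bound fails for starting points $x_0^\nu$ with $0<\sigma_\nu=\|F(x_0^\nu)\|\to0$. Use the variable $z=(x-x^*)/\sigma_\nu$. In this variable, the iterates are those of Algorithm 1 for the residual map
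$$F^\nu(z)=F(x^*+\sigma_\nu z)/\sigma_\nu.$$
By Assumption 1, $F^\nu(z)\to-Hz$ uniformly on bounded sets, where $H=\nabla^2f(x^*)/L$ has spectrum in $[1/\kappa,1]$. Strong convexity gives $\|z_0^\nu\|\le\kappa$. Along a subsequence, $z_0^\nu\to z_0$ with $\|Hz_0\|=1$.

Apply the proof of Theorem 2 to the quadratic problem with residual map $-Hz$ and starting point $z_0$. Let $t^*\le T$ be the first time with $k(t^*)=N$. That proof shows that $\dim S_t=m_t$ for every $t\le t^*$. Together with (8), it also gives
$$\|F_{t^*+1}\|\le\|r_N\|+\eta/2\le\|r_{k(T)}\|+\eta<2\rho^{k(T)}.$$

Near an affinely independent window, the least-squares weights are unique and depend continuously on the residuals. By induction on $t$, the rescaled iterates and residuals therefore converge to those of the quadratic run for all $t\le t^*+1$. For large $\nu$ we obtain
$$\|\nabla f(x^\nu_{t^*+1})\|<2\rho^{k(T)}\|\nabla f(x_0^\nu)\|,$$
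which contradicts the choice of $x_0^\nu$. ∎
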